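\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\T{\mathbb{T}}
\def\one{\mathbf{1}}
\def\tp{\mathsf{T}}
\def\dc{d_\mathrm{c}}
\def\ds{d_\mathrm{s}}
\def\qc{q_\mathrm{c}}
\def\qs{q_\mathrm{s}}

\begin{document}

\title{Minimax Rates for Split Learning of a Linear Server Layer from Fixed-Precision Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantized federated split learning lets devices work at a lower precision than the edge server. We determine how much accuracy this costs when the cut-layer code and the training algorithm are both chosen optimally. We consider a frozen client and a linear server layer with $m$ inputs, $p\le m/4$ outputs and $\ds=pm$ weights, trained under a well-conditioned, $L$-smooth, strongly convex loss. Labels are shared exactly, and each of $n$ samples is coded separately with at most $q\ge3$ bits per activation. For $(m2^q)^9\le n\le2^m$ and a downlink of at most one bit per activation, we prove that the minimax optimality gap is, up to universal constants,
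\[
\frac{L\,\ds\,4^{-q}}{1+p^{-1}\log n}.
\]
Thus the client's quantization error is multiplied by the size of the server model, and additional data reduces it only logarithmically. A Gaussian-noise quantizer with server-side deconvolution attains this rate. For wide layers, $(m2^q)^9\le n\le2^p$, the gap remains of order $L\ds4^{-q}$ even under arbitrary interaction with a downlink of one bit per server weight for every sample. In that regime, plain stochastic rounding is minimax optimal.
\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{obile} devices collect the data on which edge learning depends, but few of them can afford to train a large neural network. Split learning \cite{vepakomma} and federated split learning (FSL) \cite{thapa} therefore cut the network in two. The device evaluates the early layers and uploads the activations at the cut, and an edge server trains the rest. Quantization then lowers the remaining cost of computing and transmitting.

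Roth and Lampe \cite{gqfsl} combined these ideas in green quantized FSL (GQ-FSL), where $\dc$ client weights use $\qc$ bits and $\ds$ server weights use $\qs$ bits. The two precisions enter their convergence bound through
\begin{equation}
\dc4^{-\qc}+\ds4^{-\qs}. \label{eq:source}
\end{equation}
An early cut has $\dc\ll\ds$, and they conclude that the device's precision is largely decoupled from the attainable accuracy. However, GQ-FSL also rounds the cut-layer activations to $\qc$ bits, and the bound has no term for this operation.

Whether decoupling can be achieved is not obvious. The server has ample precision, sees many samples, and can talk back to the client. For least squares, a small change to the code removes the bias of activation rounding altogether \cite{zipml}. This paper asks how far any such change can go for general smooth, strongly convex losses.

\subsection{Related Works}

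Most analyses of activation compression concern a particular algorithm. FedLite \cite{fedlite} clusters activations and corrects the returned gradient. The methods of \cite{aqsgd,splitlite} code the change in an activation between visits to the same sample, so that the bits spent on one sample accumulate over epochs. Straight-through training with rounded activations is studied in \cite{eamaz}. For linear models, ZipML \cite{zipml} identifies the bias caused by rounding the inputs, removes it for quadratic losses, and treats other losses by polynomial approximation. These works do not bound what every code can achieve.

Lower bounds for a limited number of bits per sample \cite{svw} give polynomial penalties for linear and logistic regression \cite{acharya,barnes}. The closest result is that of Dagan and Feldman \cite{dagan}. They show that non-interactive learning of convex linear models can require exponentially many samples when messages are much shorter than the dimension. Their exponent is at most a power of the condition number of the loss, so their bound is a constant for the class considered here. Our bounds hold at constant condition number, for any number of bits per coordinate, and with interaction. They are also matched by algorithms.

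Logarithmic rates are classical when data are corrupted by a \emph{given} Gaussian noise \cite{carroll}. Our lower bound shows that the designer of the code cannot avoid such a rate. The matching algorithm combines known tools: Wilson's layered coupling \cite{wilson}, used for compression in \cite{hegazy}, and deconvolution kernels \cite{stefanski}.

\subsection{Contributions and Organization}

All results concern a linear server layer with $m$ inputs and $p\le m/4$ outputs, a well-conditioned loss (Assumption~\ref{asm}), exact labels, and $n$ separately coded samples with at most $q=\qc$ bits per activation.

\begin{itemize}
\item We determine the minimax optimality gap when the downlink carries at most $m$ bits per sample and $(m2^q)^9\le n\le2^m$. It has order $L\ds4^{-q}/(1+p^{-1}\log n)$.

\item For $q\ge7$, the activation rounding of GQ-FSL leaves a worst-case gap of at least $2^{-14}L\ds4^{-q}$ for every $n$, whatever the server does. In the range above, it can therefore be improved by a factor of order $1+p^{-1}\log n$, and by no more.

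\item For $n\le2^p$, we prove a lower bound of order $L\ds4^{-q}$ against interactive protocols with $\ds$ downlink bits per sample. This budget includes a 32-bit cut-layer gradient once $p\ge32$.
\end{itemize}

Section~\ref{sec:model} describes the model and the two training procedures. Section~\ref{sec:results} states the results, and Section~\ref{sec:concl} concludes. The main proofs are in the appendices.

\section{Quantized Split Learning Framework}\label{sec:model}

This section defines the learning problem, the admissible protocols, and the procedures that attain our upper bounds. Throughout, $\norm{\cdot}$ is the Euclidean or Frobenius norm, $\log$ is in base two, and $c,C>0$ are universal constants that may change from line to line.

\subsection{System Model}

A frozen client submodel maps each input to an activation vector $h\in\R^m$, which comes with a label $y\in\R^p$, where $1\le p\le m/4$. The server trains $W\in\mathcal W=[-1,1]^{p\times m}$, so $\ds=pm$. All clients draw independent samples from one distribution, and the objective is
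\[
F(W)=\E\,\phi(Wh-y),\qquad F^*=\min_{W\in\mathcal W}F(W).
\]

\begin{assumption}\label{asm}
The loss and the data satisfy the following conditions:
\begin{itemize}
\item $\phi$ is $C^2$, with $\frac L3I\preceq\nabla^2\phi\preceq LI$ and $\norm{\nabla\phi(0)}\le Lm$.
\item $h\in[-\frac34,\frac34]^m$ and $y\in[-2m,2m]^p$.
\item $\frac1{12}I\preceq\E[hh^\tp]\preceq I$.
\end{itemize}
\end{assumption}

Hence $F$ is $L$-smooth and $\mu$-strongly convex with $\mu=L/36$. Write $g(W,x,y)=\nabla\phi(Wx-y)x^\tp$ for the gradient computed from an activation $x$. For $W\in\mathcal W$ we have $\norm{\nabla\phi(Wx-y)}\le L(m+\sqrt{pm}\norm{x}+2m\sqrt p)$, and so
\begin{equation}
\norm{g(W,x,y)}\le2Lm\,(m+\norm{x}^2). \label{eq:gbound}
\end{equation}
In particular, the standing assumptions of \cite{gqfsl} hold on $\mathcal W$.

\subsection{Transmission Model}

An $(n,q,D)$-\emph{protocol}, with an integer $q\ge3$, uses $n$ samples. All parties know $\phi$ and share unlimited randomness, and the server receives every label exactly and at no cost.

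Each sample has its own \emph{session}, in which the client sends at most $qm$ bits and the server sends at most $D$ bits, over any number of exchanges. The client's bits depend on that sample, the earlier bits of that session, and the shared randomness. The server's bits may depend on everything it has seen. The next speaker in a session is determined by its earlier bits, its label, and the shared randomness. Sessions may be interleaved. The server has unlimited memory and precision, and finally outputs $\hat W\in\mathcal W$.

A client that carries $S$ bits from one sample to the next, such as a learned encoder, can deposit them at the server. This adds $S$ bits to each budget.

\subsection{Quantization Schemes}

GQ-FSL uses stochastic rounding $Q_q$, which moves each coordinate at random to an adjacent multiple of $2^{1-q}$ and saturates outside $[-1,1-2^{1-q}]$. On $[-\frac34,\frac34]$ its error has mean zero and variance at most $4^{-q}$. On $[-1,1]$ its error is at most $2^{1-q}$ in absolute value.

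The distribution of this error depends on the input. The following code, due to Wilson \cite{wilson}, has no such dependence.

\begin{lemma}\label{lem:code}
Let $\sigma=3\cdot2^{-q}$. Using shared randomness and $q$ bits per coordinate, the server can obtain $\hat h$ such that $\hat h-h\sim\mathcal N(0,\sigma^2I)$ independently of $(h,y)$.
\end{lemma}
\begin{IEEEproof}
For $v\in(0,1)$ let $J_v=[-\sigma\sqrt{-2\ln(1-v)},\,\sigma\sqrt{-2\ln v})$. Its length is at least $\sigma\sqrt{2\ln2}>\sigma$. The set of $v$ with $x\in J_v$ has measure $e^{-x^2/(2\sigma^2)}$. So if $v$ has density proportional to $|J_v|$, a uniform point of $J_v$ has law $\mathcal N(0,\sigma^2)$.

Independently for each $i$, the parties draw such a $v$ and a uniformly shifted grid of spacing $|J_v|$. The client names the unique grid point $\hat h_i$ in $h_i+J_v$. Then $\hat h_i-h_i$ is uniform on $J_v$, whatever $h_i$ is. At most $\lceil3/(2\sigma)\rceil+1\le2^q$ grid points can occur.
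\end{IEEEproof}

\subsection{Learning Procedures}\label{sec:proc}

Starting from any $W_1\in\mathcal W$, the server forms a gradient estimate $\hat g_t$ from the $t$-th sample and computes
\begin{equation}
W_{t+1}=\mathrm{clip}\big(W_t-\eta_t\hat g_t,-1,1\big),\qquad \eta_t=\frac4{\mu(t+1)},\qquad \hat W=\frac2{n(n+1)}\sum_{t=1}^ntW_t. \label{eq:sgd}
\end{equation}

\subsubsection{Rounded Training}
Take $\hat g_t=g(Q_{\qs}(W_t),Q_q(h),y)$. This is the GQ-FSL update with one sample per round, followed by iterate averaging.

\subsubsection{Deconvolved Training}
Fix an even probability density $\chi$ on $\R$ whose Fourier transform $\hat\chi(\xi)=\int\chi(x)e^{-2\pi i\xi x}dx$ is smooth and supported in $[-1,1]$. The normalized square of the transform of an even smooth bump on $[-\frac12,\frac12]$ will do. For a bandwidth $\Omega\ge1$, define a real signed kernel $\Lambda$ by
\[
\hat\Lambda(\xi)=\hat\chi(\xi/\Omega)\,e^{2\pi^2\xi^2}.
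\]
The client uses the code of Lemma~\ref{lem:code}. The server chooses $U\in\R^{m\times p}$ with orthonormal columns whose span contains the rows of $W_t$. It draws $\zeta_1,\dots,\zeta_p$ independently from the density $|\Lambda|/\norm{\Lambda}_1$, and sets
\begin{equation}
\hat g_t=\Big(\prod_{l=1}^p\norm{\Lambda}_1\,\mathrm{sgn}\,\Lambda(\zeta_l)\Big)\,g(W_t,\hat h+\sigma U\zeta,y). \label{eq:deconv}
\end{equation}
In expectation, the signed weight cancels most of the coding noise in the $p$ directions that the layer uses. The price is a larger variance. When $\log n$ is below a constant multiple of $p$, the correction is omitted and $\hat g_t=g(W_t,\hat h,y)$.

\section{Accuracy Limits of Quantized Split Learning}\label{sec:results}

We first define the minimax gap, then analyze the two procedures, and finally show that they cannot be improved.

\subsection{Problem Formulation}

The best accuracy that can be guaranteed with the given budgets is
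\[
R(n,q,D)=\sup_{\phi}\ \inf_{(n,q,D)\text{-protocols}}\ \sup_{\text{laws of }(h,y)}\ \E F(\hat W)-F^*,
\]
where both suprema are subject to Assumption~\ref{asm}. The protocol may be tailored to the loss.

\subsection{Convergence Analysis}

\begin{theorem}\label{thm:round}
Let Assumption~\ref{asm} hold.
\begin{enumerate}
\item[(a)] Rounded training satisfies $\E F(\hat W)-F^*\le L\ds\,(4^{-q}+8\cdot4^{-\qs})+CLm^4/n$.
\item[(b)] Let $q\ge7$. For every $n$, any protocol whose uplink message is $Q_q(h)$ has worst-case expected gap at least $2^{-14}L\ds4^{-q}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:round}.
\end{IEEEproof}

\textit{Remark 1:} With a frozen client and identically distributed data, the bound of \cite[Thm.~1]{gqfsl} tends to a multiple of $\ds4^{-\qs}$ that does not involve $\qc$. By part (b), this bound does not extend to training with rounded activations. A term of order $\ds4^{-\qc}$ has to be added to \eqref{eq:source}.

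\begin{theorem}\label{thm:upper}
Let Assumption~\ref{asm} hold. With $\Omega^2$ a suitable constant multiple of $p^{-1}\log n$, deconvolved training uses no downlink and satisfies
\[
\E F(\hat W)-F^*\le CL\left(\frac{\ds4^{-q}}{1+p^{-1}\log n}+\frac{m^4}{\sqrt n}\right).
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

\subsection{Lower Bounds for All Protocols}

The following theorem is our main result.

\begin{theorem}\label{thm:lower}
Let $1\le p\le m/4$, $q\ge3$ and $D\ge0$.
\begin{enumerate}
\item[(a)] For $1\le n\le2^m$,
\[
R(n,q,D)\ge c\,\frac{L\ds4^{-q}}{1+p^{-1}\log n}\;4^{-D/m}.
\]
\item[(b)] For every $n\ge1$,
\[
R(n,q,D)\ge c\,L\ds4^{-q}\;n^{-8/p}\;2^{-32D/\ds}.
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

The proof hides one bit in the residual $Wh-y$ modulo a fine grid. It does so by randomly coloring a code, in the spirit of wiretap coding \cite{wyner}. The loss reacts to the color, so the bit moves the minimizer. The difficulty is to show that no set of activations that a message can single out reveals the color.

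Part (a) follows from the sharp Hausdorff--Young inequality, which plays a role like that of hypercontractivity in \cite{klartag}. In part (b), the server can disclose entire rows of its model, so frequencies cannot be treated one at a time. We instead bound a high moment, as is done for two-source extractors \cite{raz}. Rearrangement reduces this bound to the case of a ball, as in estimates for random marginals \cite{dann}.

\begin{corollary}\label{cor}
Let $1\le p\le m/4$, $q\ge3$ and $n\ge(m2^q)^9$. Up to universal constant factors,
\[
R(n,q,D)\asymp
\begin{cases}
\dfrac{L\ds4^{-q}}{1+p^{-1}\log n}&\text{if }D\le m\text{ and }n\le2^m,\\[3mm]
L\ds4^{-q}&\text{if }D\le\ds\text{ and }n\le2^p.
\end{cases}
\]
Deconvolved training attains the first rate. Rounded training with $\qs\ge q$ attains the second.
\end{corollary}
\begin{IEEEproof}
Since $n^{1/3}\ge m^34^q$, we have $m^4/\sqrt n\le m4^{-q}n^{-1/6}\le C\ds4^{-q}/(1+\log n)$. Now combine Theorems~\ref{thm:round}(a), \ref{thm:upper} and \ref{thm:lower}.
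\end{IEEEproof}

\textit{Remark 2 (Required Precision):} Within the first range, a worst-case gap $\epsilon$ corresponds to
\[
q=\tfrac12\log(L\ds/\epsilon)-\tfrac12\log(1+p^{-1}\log n)+O(1).
\]
The first term grows with the server model. Saving $j$ bits from it requires $\log n$ of order $p4^j$.

\textit{Remark 3 (Peak Versus Average Precision):} It is essential that the uplink budget applies to every sample. The randomized telescoping of \cite{rhee} shows why. Let $h^{(j)}$ be $h$ rounded down to multiples of $2^{1-j}$, and put $g_j=g(W_t,h^{(j)},y)$. Draw $J\ge1$ with $\Pr(J\ge j)=2^{1-j}$ and send $h^{(J)}$, which costs two bits per activation on average. The estimate $g_1+\sum_{j=2}^J2^{j-1}(g_j-g_{j-1})$ is unbiased and has norm at most $CLm^2J$. Lemma~\ref{lem:sgd} below then gives a gap of $O(Lm^4/n)$. Decoupling is therefore possible in average precision, provided that the device can occasionally send much longer words.

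\textit{Remark 4 (Scope):} The lower bounds are worst-case statements, and the hard loss depends on the budgets. They do not cover joint coding of a mini-batch. The constant $c$ that our proof gives is very small, so Theorem~\ref{thm:lower} fixes the scaling but does not prescribe numerical bit widths.

\section{Conclusion}\label{sec:concl}

For a linear server layer with a well-conditioned loss, a cap of $q$ bits per activation ties the worst-case accuracy to $\ds4^{-q}$, however precise the server is. In the ranges of Corollary~\ref{cor}, the best code gains a factor of order $1+p^{-1}\log n$ when the downlink is small. For wide layers, even a downlink of one bit per server weight gains only a constant. The rate for $D\approx\ds$ and $n\gg2^p$, and matching bounds for deep server submodels, remain open.

\appendices

\section{Proof of Theorem~\ref{thm:round}}\label{app:round}

\subsection{Result for Noisy Activations}

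The next lemma uses the inexact-oracle inequality of \cite{devolder} and the averaging argument of \cite{lacoste}.

\begin{lemma}\label{lem:sgd}
Suppose that at every step, conditionally on the past, $\E\norm{\hat g_t}^2\le G^2$ and $\E\hat g_t=\E\,g(\tilde W,h+e,y)$, where
\begin{itemize}
\item $(h,y)$ has the data distribution, $\E[e\mid h,y]=0$ and $\E[ee^\tp]\preceq\nu I$;
\item $\tilde W$ is independent of $(h,y,e)$ and $\E\norm{\tilde W-W_t}^2\le Z$.
\end{itemize}
Then \eqref{eq:sgd} satisfies $\E F(\hat W)-F^*\le\epsilon_0+8G^2/(\mu n)$, where $\epsilon_0=L\nu\ds+(1+\nu)LZ$.
\end{lemma}
\begin{IEEEproof}
Condition on the past and let $\tilde F(W)=\E\,\phi(W(h+e)-y)$. This function is convex and $(1+\nu)L$-smooth. By Jensen's inequality and the smoothness of $\phi$, we have $F\le\tilde F\le F+L\nu\ds/2$ on $\mathcal W$. Let $W^*$ minimize $F$ on $\mathcal W$. Convexity between $\tilde W$ and $W^*$, and smoothness between $\tilde W$ and $W_t$, give
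\[
\ip{\nabla\tilde F(\tilde W)}{W_t-W^*}\ge\tilde F(W_t)-\tilde F(W^*)-\tfrac{(1+\nu)L}2\norm{\tilde W-W_t}^2.
\]
Hence $\ip{\E\hat g_t}{W_t-W^*}\ge F(W_t)-F^*-\epsilon_0/2$.

Put $\Delta_t=\E\norm{W_t-W^*}^2$ and $a_t=\E F(W_t)-F^*$, so that $a_t\ge\mu\Delta_t/2$. Clipping is a projection, and therefore
\[
\eta_ta_t\le(1-\mu\eta_t/2)\Delta_t-\Delta_{t+1}+\eta_t\epsilon_0+\eta_t^2G^2.
\]
Multiplying by $t/\eta_t$ yields $ta_t\le\frac\mu4[(t-1)t\Delta_t-t(t+1)\Delta_{t+1}]+t\epsilon_0+4G^2/\mu$. Sum over $t$ and use the convexity of $F$.
\end{IEEEproof}

\subsection{Proof Completion}

Part (a) is Lemma~\ref{lem:sgd} with $\nu=4^{-q}$, $Z=4\ds4^{-\qs}$ and, by \eqref{eq:gbound}, $G=4Lm^2$.

For part (b), scaling lets us take $L=3$. Let $\delta=2^{-q}$. Let $h^0$ have independent coordinates in $\{\pm(\frac34-\delta)\}$ with mean $1/(2\sqrt m)$. These values are midpoints of the rounding grid. So $h^1=Q_q(h^0)$ equals $h^0+e$, with $e$ uniform on $\{\pm\delta\}^m$ and independent of $h^0$. Let $V$ have all entries $\frac12$, and put $y=Vh^0$. Since $Q_q(h^1)=h^1$, the server's observations have the same law for the data $(h^0,y)$ and $(h^1,y)$.

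Set $\omega=4/(\delta\sqrt m)$ and $\beta=\E\cos(\omega(Ve)_l)=\cos^m(2/\sqrt m)\in[0,e^{-2}]$. Take
\[
\phi(z)=\sum_{l=1}^p\Big(z_l^2+\frac{\sin(\omega z_l)}{\omega^2}-\frac{1+\beta}{2\omega}z_l\Big).
\]
Both problems satisfy Assumption~\ref{asm}, with $\E[hh^\tp]\succeq I/4$. By the symmetry of $e$, their objectives satisfy
\[
\nabla F_0(V)=M:=\frac{1-\beta}{2\omega}\,\one\,\E[h^0]^\tp,\qquad\nabla F_1(V)=-M+2\delta^2V.
\]
Here $\norm{M}=(1-\beta)\delta\sqrt{\ds}/16\ge\delta\sqrt{\ds}/19$. Since $V-M/3\in\mathcal W$, smoothness gives $F_0(V)-F_0^*\ge\norm{M}^2/6$.

The sum $F_0+F_1$ is $\frac12$-strongly convex, and its gradient at $V$ has norm $\delta^2\sqrt{\ds}$. So it is nowhere smaller than its value at $V$ minus $\delta^4\ds$. For every $W$, the two gaps therefore add up to at least $\delta^2\ds(1/2166-\delta^2)\ge\delta^2\ds/2500$. The output has the same law in both problems, so one expected gap is at least $\delta^2\ds/5000\ge2^{-14}L\ds4^{-q}$.

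\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

By construction, $\int\Lambda=1$, and the convolution of $\Lambda$ with $\mathcal N(0,1)$ is the probability density $\chi_\Omega(x)=\Omega\chi(\Omega x)$. This density has mean zero and variance at most $C/\Omega^2$.

The function $\hat\Lambda$ is supported in $[-\Omega,\Omega]$, and its derivatives up to order six are bounded by $e^{C\Omega^2}$. Integration by parts gives $|\Lambda(x)|\le e^{C\Omega^2}/(1+x^6)$. Hence, for a universal $C_1\ge1$,
\begin{equation}
1\le\norm{\Lambda}_1\le\int(1+x^4)|\Lambda(x)|\,dx\le e^{C_1\Omega^2}. \label{eq:kernel}
\end{equation}

We first compute the mean of \eqref{eq:deconv}. Write $\hat h=h+\sigma UZ_1+\sigma Z_2$, where $Z_1\sim\mathcal N(0,I_p)$ and $Z_2\sim\mathcal N(0,I-UU^\tp)$ are independent. Since $W_tZ_2=0$, the vector $Z_2$ enters $\hat g_t$ linearly and does not affect its mean. Averaging with the signed weight integrates $Z_1+\zeta$ against $\chi_\Omega^{\otimes p}$. Thus
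\[
\E\hat g_t=\E\,g(W_t,h+\sigma U\zeta',y),
\]
where $\zeta'\sim\chi_\Omega^{\otimes p}$ is independent of $(h,y)$. Lemma~\ref{lem:sgd} applies with $Z=0$ and $\nu=C4^{-q}/\Omega^2$.

Next, \eqref{eq:kernel} gives $\E\norm{\hat h+\sigma U\zeta}^4\le Cm^2e^{C_1\Omega^2}$. By \eqref{eq:gbound}, we may take $G^2=CL^2m^4e^{3C_1p\Omega^2}$.

If $\ln n\ge6C_1p$, choose $\Omega^2=\ln n/(6C_1p)$. The gap is then at most $CL(\ds4^{-q}p/\ln n+m^4/\sqrt n)$. Otherwise the correction is omitted, and Lemma~\ref{lem:sgd} with $\nu=\sigma^2$ and $G^2=CL^2m^4$ gives $CL(\ds4^{-q}+m^4/n)$. In this case $1+p^{-1}\log n$ is bounded by a constant. Both cases yield the stated bound.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Additional Notations}

Let $\T^p=\R^p/\Z^p$. Fourier transforms and coefficients use the kernel $e^{-2\pi i\ip{\xi}{x}}$, and $|A|$ denotes the volume of a set $A\subset\R^m$. We use three published inequalities.

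\begin{itemize}
\item \emph{Cube slicing} \cite{ball}. If $X_1,\dots,X_p$ are independent and uniform on $[-\frac12,\frac12]$ and $u\ne0$, the density of $\sum_lu_lX_l$ is at most $\sqrt2/\norm{u}$.

\item \emph{Sharp Hausdorff--Young inequality} \cite{beckner}. For $k\ge2$, $1/k+1/k'=1$ and $f\in L^{k'}(\R^m)$, we have $\norm{\hat f}_{L^k}\le((k')^{1/k'}k^{-1/k})^{m/2}\norm{f}_{L^{k'}}$. Since $(k')^{1/k'}\le e^{1/k}$, this gives
\begin{equation}
\norm{\widehat{1_A}}_{L^k}\le(e/k)^{m/(2k)}|A|^{1-1/k}. \label{eq:hy}
\end{equation}

\item \emph{Rearrangement} \cite{bll}. For nonnegative integrable $f_j$ on $\R^m$ and real numbers $a_{ji}$, the integral $\int\prod_jf_j(\sum_ia_{ji}h_i)\,dh_1\cdots dh_k$ does not decrease when every $f_j$ is replaced by its symmetric decreasing rearrangement.
\end{itemize}

\subsection{Two Residual Distributions}

We first construct two distributions that have almost the same Fourier coefficients, but that a smooth function separates well.

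\begin{lemma}\label{lem:pair}
For every integer $P\ge2^{21}$ there are probability densities $\rho_+,\rho_-$ on $\T^p$ and a $C^2$ function $\psi:\T^p\to\R$ with the following properties, where $\rho=\rho_+-\rho_-$.
\begin{enumerate}
\item[(i)] $\hat\rho(u)=0$ whenever $\norm{u}^2\le p/4$.
\item[(ii)] $\max_u|\hat\rho(u)|\le(27/P)^{p/4}$ and $\sum_u|\hat\rho(u)|\le(200P)^p$.
\item[(iii)] $-I\preceq\nabla^2\psi\preceq I$, and $|\partial_l\psi|\le1/10$ for all $l$.
\item[(iv)] The vector $v=\int\rho\,\nabla\psi$ has norm at least $\sqrt p/(100P)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $s(z)=\sum_l\sin^2(\pi z_l)$ and $\tau=\sqrt p/(2P)$. Then $\sqrt{s(z-z')}$ is a metric on $\T^p$, namely half the chordal distance. The set $\mathcal U=\{u\in\Z^p:\norm{u}^2\le p/4\}$ has at most $4^{p/4}(\sum_{j\in\Z}4^{-|j|})^p\le3^p$ elements.

\emph{The code.} Let $\mathcal C$ be a maximal subset of $(P^{-1}\Z/\Z)^p$ with pairwise distances greater than $2\tau$, and let $M$ be its size. Since $|\sin\pi x|\ge2|x|$ for $|x|\le\frac12$, every grid point within distance $2\tau$ of $w\in\mathcal C$ lies in $w+\mathcal U/P$. Hence $M\ge(P/3)^p$.

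\emph{The coloring.} For independent uniform signs $\varepsilon_w$, put $S_u=M^{-1}\sum_{w\in\mathcal C}\varepsilon_we^{-2\pi i\ip{u}{w}}$. This depends only on $u$ modulo $P$, and $\E|S_u|^4\le3/M^2$. Summing over the $P^p$ residues, we can fix signs with $\max_u|S_u|^4\le3P^p/M^2\le(27/P)^p$.

\emph{The function.} Let $\psi_0=\frac{\tau^2}{120}(1-x)_+^3$, where $x=s/\tau^2$. Then
\[
\nabla\psi_0=-\frac{(1-x)_+^2}{40}\nabla s,\qquad
\nabla^2\psi_0=\frac{(1-x)_+}{20\tau^2}\nabla s\nabla s^\tp-\frac{(1-x)_+^2}{40}\nabla^2s.
\]
We have $|\partial_ls|\le\pi$, $\norm{\nabla s}^2\le4\pi^2s$ and $\norm{\nabla^2s}_{\mathrm{op}}\le2\pi^2$. Using $x(1-x)\le\frac14$ and $(1-x)_+^2\sqrt x\le0.3$, we obtain
\[
|\partial_l\psi_0|\le1/10,\qquad\norm{\nabla\psi_0}\le\tau/20,\qquad\norm{\nabla^2\psi_0}_{\mathrm{op}}\le\pi^2/10<1.
\]
The terms of $\psi=\sum_w\varepsilon_w\psi_0(\cdot-w)$ have disjoint supports. So $\psi$ obeys the same three bounds, which proves (iii).

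\emph{The densities.} Let $z_0=t_0\one$, where $t_0\in(0,\frac12)$ and $\sin\pi t_0=1/(4P)$. Then $s(z_0)=\tau^2/4$ and $\norm{\nabla\psi_0(z_0)}=\frac{9\pi}{640}\tau\cos\pi t_0\ge\tau/25$. Let $\kappa$ be the product of triangular densities of half-width $1/(200P)$, centered at $z_0$. Its support is within Euclidean distance $\tau/100$ of $z_0$, and so lies in $\{s<\tau^2\}$. A centered triangle has nonnegative Fourier coefficients, so $\sum_u|\hat\kappa(u)|=\kappa(z_0)=(200P)^p$.

The function $\rho_0=M^{-1}\sum_w\varepsilon_w\kappa(\cdot-w)$ satisfies $\int|\rho_0|\le1$, $\hat\rho_0(u)=\hat\kappa(u)S_u$, and
\[
\Big\lVert\int\rho_0\nabla\psi\Big\rVert=\Big\lVert\int\kappa\nabla\psi_0\Big\rVert\ge\frac\tau{25}-\frac\tau{100}.
\]
Obtain the real function $\rho$ from $\rho_0$ by deleting the frequencies in $\mathcal U$. Then (i) and (ii) hold. The deleted part is bounded pointwise by $3^p(27/P)^{p/4}\le\frac15$. Hence $\norm{v}\ge\frac{3\tau}{100}-\frac15\cdot\frac\tau{20}=\frac\tau{50}$, which is (iv). Finally, $\int\rho=0$ and $\int|\rho|\le2$. So $\rho_\pm=\max(\pm\rho,0)+1-\frac12\int|\rho|$ are probability densities with difference $\rho$.
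\end{IEEEproof}

\subsection{Reduction to One Sample}

Fix $P\ge2^{21}$ and a period $0<\lambda\le\sqrt m$, and put $B=(q+1)m$. Let $V$ be uniform on $[-\frac12,\frac12]^{p\times m}$, and let $\norm{\cdot}_k$ be the $L^k$ norm with respect to $V$. For $\alpha\in\T^p$ and measurable $A\subset\R^m$ with $|A|\le2^{-B}$, define
\[
\Phi_{A,\alpha}(V)=2^B\int_A\rho(Vh/\lambda-\alpha)\,dh,\qquad\Phi_k^*=\sup_{A,\alpha}\norm{\Phi_{A,\alpha}}_k.
\]

\begin{lemma}\label{lem:reduce}
If $n\,2^{(D+p)/k}\,\Phi_k^*\le\frac12$ for some $k\ge2$, then $R(n,q,D)\ge2^{-21}Lp\lambda^2/P^2$.
\end{lemma}
\begin{IEEEproof}
By scaling, take $L=3$.

\emph{The instances.} Put $\bar v=\frac12\int(\rho_++\rho_-)\nabla\psi$ and
\[
\phi(z)=\norm{z}^2+\lambda^2\psi(z/\lambda)-\lambda\ip{\bar v}{z}.
\]
For each $V$ and each sign $\pm$, generate a sample as follows.
\begin{enumerate}
\item Draw $h$ uniformly from the unit cube $\mathcal Q=[-\frac12,\frac12]^m+\one/(2\sqrt m)$. Independently draw $\theta\sim\rho_\pm$, and put $\alpha=Vh/\lambda-\theta\in\T^p$.
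\item Independently for each $l\le p$, draw a uniform index $i_l\le m$. Then draw independent signs $b_l$ and $b_l'$ with means $h_{i_l}$ and $V_{li_l}$.
\item Let $y_l$ be the unbiased stochastic rounding of $mb_lb_l'$ to the grid $\lambda(\alpha_l+\Z)$.
\end{enumerate}
By construction,
\begin{equation}
\E[y\mid h,\theta]=Vh,\qquad(Vh-y)/\lambda\equiv\theta\pmod1. \label{eq:labels}
\end{equation}
Also $|y_l|\le m+\lambda$, $\norm{\E h}=\frac12$, and $\frac1{12}I\preceq\E[hh^\tp]\preceq\frac13I$. With Lemma~\ref{lem:pair}(iii), this verifies Assumption~\ref{asm} and shows that the objectives $F_\pm$ are $1$-smooth.

\emph{Separation.} By \eqref{eq:labels} and the independence of $h$ and $\theta$,
\[
\nabla F_\pm(V)=\pm\tfrac\lambda2\,v\,\E[h]^\tp.
\]
Thus $V$ minimizes $F_++F_-$. The entries of these gradients are at most $1/20$ in absolute value, so a unit gradient step from $V$ stays in $\mathcal W$. It follows that $F_\pm(V)-F_\pm^*\ge\frac12\norm{\nabla F_\pm(V)}^2$. For every $W$,
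\begin{equation}
\sum_\pm\big(F_\pm(W)-F_\pm^*\big)\ge\frac{\lambda^2\norm{v}^2}{16}\ge\Delta:=\frac{p\lambda^2}{(400P)^2}. \label{eq:sep}
\end{equation}
We show below that the two laws of $(V,\hat W)$ are within total variation $\frac12$. Integrating \eqref{eq:sep} against their minimum then shows that the two expected gaps add up to at least $\Delta/2$. Some fixed $V$ and sign therefore have expected gap at least $\Delta/4\ge2^{-21}Lp\lambda^2/P^2$, as required.

\emph{Changing one sample.} Switch the samples from $\rho_+$ to $\rho_-$ one at a time. It suffices to show that each switch changes the law of $(V,\hat W)$ by at most $2^{(D+p)/k}\Phi_k^*$ in total variation.

Realize steps 2 and 3 with independent auxiliary uniform variables. Condition on all of these, on the shared randomness, and on $(h,\theta)$ for the other samples. The conditioned variables are independent of $V$ and of the pair $(h,\theta)$ being switched. The other samples are now functions of $V$.

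Give $h$ to one player, $V$ to a second player, and $\alpha$ to both. They exchange the signs $b_l$ and $b_l'$, after which both know $y$. They then run the session of this sample, with the second player simulating the server and all other sessions. For each $\alpha$, this is a deterministic two-party protocol. The first player sends at most $qm+p\le B$ bits, and the second sends at most $D'=D+p$ bits. The output $\hat W$ is a function of $V$, $\alpha$ and the transcript.

For fixed $\alpha$, the inputs that produce a transcript $j$ form a rectangle $\mathcal V_j\times A_j$ with $A_j\subset\mathcal Q$. Given $(V,h)$, the density of $\alpha$ is $\rho_\pm(Vh/\lambda-\alpha)$. So the total variation is at most
\begin{equation}
\frac12\int_{\T^p}\E_V\sum_j1[V\in\mathcal V_j]\,\Big|\int_{A_j}\rho(Vh/\lambda-\alpha)\,dh\Big|\,d\alpha. \label{eq:tv}
\end{equation}

Split each $A_j$ into at most $1+2^B|A_j|$ pieces of volume at most $2^{-B}$. This can only increase \eqref{eq:tv}. Each $V$ is compatible with at most $2^B$ transcripts, whose sets $A_j$ partition $\mathcal Q$. So it is compatible with at most $2^{B+1}$ pieces. Each $h$ is compatible with at most $2^{D'}$ transcripts, so $\sum_j|A_j|\le2^{D'}$. There are at most $2^{B+D'}$ transcripts, and hence at most $2^{B+D'+1}$ pieces in all. H\"older's inequality, applied jointly over $V$ and the pieces, bounds \eqref{eq:tv} by
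\[
\tfrac12\,2^{-B}\,(2^{B+1})^{1-1/k}\,(2^{B+D'+1})^{1/k}\,\Phi_k^*=2^{D'/k}\Phi_k^*,
\]
which completes the proof.
\end{IEEEproof}

\subsection{Proof Completion for Part (a)}

Take $P=2^{21}$, $N=p+\log n$ and $k=4m/N$. Since $N\le2m$, we have $k\ge2$. Expanding $\rho$ in its Fourier series gives
\[
\norm{\Phi_{A,\alpha}}_k\le2^B\sum_u|\hat\rho(u)|\,\norm{\widehat{1_A}(V^\tp u/\lambda)}_k.
\]
Only frequencies with $\norm{u}>\sqrt p/2$ occur. For these, the $m$ coordinates of $V^\tp u/\lambda$ are independent, and by cube slicing each has density at most $\lambda\sqrt{8/p}$. So \eqref{eq:hy} yields
\[
\norm{\widehat{1_A}(V^\tp u/\lambda)}_k\le\Big(\frac{8e\lambda^2}{pk}\Big)^{m/(2k)}2^{-B+B/k}.
\]
We have $\sum_u|\hat\rho(u)|\le2^{29p}$, $m/(2k)=N/8$ and $B+p\le(q+2)m$. Therefore
\[
2^{(D+p)/k}\Phi_k^*\le2^{29p}\Big(\frac{8e\lambda^2\,4^{q+2+D/m}}{pk}\Big)^{N/8}.
\]
Choose $\lambda$ so that the bracket equals $2^{-240}$. Then $\lambda^2=c\,m\,(p/N)\,4^{-q-D/m}\le m$. The hypothesis of Lemma~\ref{lem:reduce} holds, because $n\,2^{29p-30N}\le2^{-p}$. Its conclusion is part (a).

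\subsection{Proof Completion for Part (b)}

Take $\lambda=2^{-q}\sqrt m/20$ and the even integer $k=2\lfloor m/4\rfloor\in[m/4,m/2]$. Let $\mathcal B\subset\R^m$ be the centered ball of volume $2^{-B}$, and let $r$ be its radius. The unit ball has volume at most $(2\pi e/m)^{m/2}$, so $r\ge2^{-q-1}\sqrt{m/(2\pi e)}\ge2\lambda$.

\subsubsection{Reduction to a Ball}
The density of $V$ is at most $e^{\pi pm/4}e^{-\pi\norm{V}^2}$, and $\Phi_{A,\alpha}^k\ge0$. Expand each of the $k$ factors in its Fourier series and integrate against $e^{-\pi\norm{V}^2}$, which is its own Fourier transform. Lemma~\ref{lem:pair}(ii) gives
\[
\norm{\Phi_{A,\alpha}}_k^k\le e^{\pi pm/4}\Big(\frac{27}P\Big)^{pk/4}\,2^{Bk}\sum_{u_1,\dots,u_k\in\Z^p}\int_{A^k}\prod_{l=1}^p\exp\Big(-\frac\pi{\lambda^2}\Big\lVert\sum_{i=1}^ku_{il}h_i\Big\rVert^2\Big)\,dh_1\cdots dh_k.
\]
Gaussians are symmetric decreasing. By the rearrangement inequality, each integral can only grow when $A$ is replaced by the centered ball of the same volume, and then by $\mathcal B$. The sum factors over $l$, so
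\begin{equation}
(\Phi_k^*)^k\le e^{\pi pm/4}\Big(\frac{27}P\Big)^{pk/4}\,\E\,\vartheta(H)^p,\qquad\vartheta(H)=\sum_{z\in\Z^k}e^{-\pi\norm{Hz}^2/\lambda^2}, \label{eq:theta}
\end{equation}
where $H$ has independent columns $h_1,\dots,h_k$, each uniform on $\mathcal B$.

\subsubsection{The Lattice Sum}
Let $\ell_i$ be the distance from $h_i$ to the span of $h_1,\dots,h_{i-1}$. Gram--Schmidt orthogonalization gives $\norm{Hz}^2=\sum_i\ell_i^2(z_i+x_i)^2$, where $x_i$ depends only on $H$ and $z_{i+1},\dots,z_k$. The sum of a nonnegative unimodal function over a shifted copy of $\Z$ is at most its maximum plus its integral. Summing over $z_1$, then $z_2$, and so on, we obtain
\[
\vartheta(H)\le\prod_{i=1}^k(1+\lambda/\ell_i).
\]

Given the earlier columns, $\ell_i$ is the length of the projection of $h_i$ onto a subspace of dimension $j=m-i+1\ge m/2+1$. Thus $\ell_i^2/r^2$ has the law $\mathrm{Beta}(j/2,(m-j)/2+1)$. With $a=\lceil p/2\rceil$, the condition $p\le m/4$ gives $j/2-a\ge m/8$. Hence, conditionally,
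\[
\E(r/\ell_i)^{2a}=\prod_{b=1}^a\frac{m/2+1-b}{j/2-b}\le4^a.
\]
So $r/\ell_i$ has conditional $L^p$ norm at most $2$. Since $r\ge2\lambda$, the same is true of $1+\lambda/\ell_i$. Integrating the columns in reverse order gives $\E\,\vartheta(H)^p\le2^{pk}$.

\subsubsection{Choice of the Grid}
Since $k\ge m/4$ and $2e^\pi<47$, \eqref{eq:theta} now gives $\Phi_k^*\le47^p(27/P)^{p/4}$. Also $(D+p)/k\le4pD/\ds+1$. Take
\[
P=\big\lceil2^{35+16D/\ds}\,n^{4/p}\big\rceil.
\]
As $27\cdot188^4\le2^{35}$, we get $n\,2^{(D+p)/k}\Phi_k^*\le2\cdot4^{-p}\le\frac12$. Lemma~\ref{lem:reduce} applies, and $p\lambda^2=\ds4^{-q}/400$. This proves part (b).

\end{document}
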